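# Learning with Score Matching under Arbitrarily Many Discrete Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study polynomial exponential families on $\mathbb R^n$ whose parameters change from sample to sample under the control of hidden variables. The number of hidden variables and their joint law are arbitrary. The only structural requirement is that the energy terms containing any one observed variable take at most $k$ forms. The data therefore come from a mixture of up to $k^n$ unnormalized models. For fixed $k$ and fixed degree, we give a polynomial time algorithm that learns the distribution of the interaction structure around any bounded set of variables from $O(\log n)$ samples. With polynomially many samples, it learns the joint distribution of all parameters around that set. We assume a local $\ell_1$ bound and finitely many moments, but no sparsity, separation or mixing condition. The main ingredient is a curvature bound for a higher-order score matching loss that is uniform in the dimension and remains valid when components coincide.

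## 1 Introduction

An energy-based model describes many interacting variables through a density
$$p_\theta(x)=\frac{\exp(P_\theta(x))}{Z_\theta}.$$
Score matching (Hyvärinen, 2005) fits such a model through the derivatives of $\log p_\theta$, in which the intractable constant $Z_\theta$ does not appear. For polynomial energies, Pabbaraju et al. (2023) bounded its asymptotic variance using the framework of Koehler et al. (2022). Smedira et al. (2026) then proved that it recovers the structure of the model from a finite number of samples, polynomial in $n$. Their proof bounds the curvature of a local loss by conditioning on all variables outside a small set.

These results require every sample to come from the same energy. This fails when each specimen of a material has its own defects, when each cell in an experiment receives its own unrecorded interventions, or when the observed variables are coupled to a hidden layer. The observed log-density is then not a polynomial, and its Markov graph is typically complete. Algorithms for finite mixtures do not apply either, because the number of components can be exponential in $n$.

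In this work, we show that the hidden energies can still be learned. Call the part of the energy that contains $x_i$ the *mechanism* of $x_i$. We assume that each variable has at most $k$ possible mechanisms, and we let the choices at different variables depend on each other in any way. We recover which interactions occur, how strong they are, and how often they occur together. For structure, the sample size is logarithmic in $n$, as it is for fully observed discrete models (Klivans and Meka, 2017; Vuffray et al., 2020). To our knowledge, no polynomial bound was known for this class.

The corresponding statement for binary variables is false. On $\{\pm1\}^2$, the even mixture of the Ising models with couplings $J$ and $-J$ is uniform. An edge that is always present is then indistinguishable from one that is never present.

Our starting point is the localization used by Smedira et al. Given all variables outside a set $S$, the law of $x_S$ is a mixture of only $k^{|S|}$ polynomial models. We cannot learn this mixture directly, since its parameters and weights depend on the other coordinates and no value of those coordinates is observed twice. Instead, we use linear programming to search for differential operators in $x_S$ that annihilate the observed density. We prove that an operator satisfying the associated moment equations nearly annihilates each hidden component. We then combine such operators into a short list of candidate scores at each point, and use the list to estimate statistics of the hidden score.

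### 1.1 Further related work

**Mixture models.** Mixtures of a fixed number of Gaussians can be learned in polynomial time (Moitra and Valiant, 2010; Belkin and Sinha, 2010). These methods use the fact that Gaussian moments are polynomials in the parameters, which is not available for general polynomial energies. Finite mixtures of unnormalized models and of exponential families are studied by Matsuda and Hyvärinen (2019) and by Sood and Shah (2026). Anandkumar et al. (2012) learn the union graph of a mixture of discrete graphical models from logarithmically many samples. They require small vertex separators, rank conditions, and an alphabet larger than the number of components.

**Graphical models with hidden variables.** Chandrasekaran et al. (2012) treat Gaussian models through a sparse plus low-rank decomposition under incoherence conditions. For binary restricted Boltzmann machines, Bresler et al. (2019) give an algorithm in the ferromagnetic case and evidence of hardness in general. Bresler and Buhai (2020) use a local bound on the number of hidden units, which is the closest assumption to ours. Their target is the Markov random field of the observed variables, whereas ours is the energy conditional on the hidden state.

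**Differential operators and moments.** Batenkov (2009) recovers a differential operator annihilating a univariate function from linear equations in its moments. Lasserre and Putinar (2014) use related identities for a single exponential of a polynomial. Eliminating exponentials by repeated differentiation is classical, and Liu and Moitra (2021) apply it to generating functions of Gaussian mixtures. We also use three known devices: the Cayley–Hamilton formula for a pseudoinverse (Decell, 1965), the log-determinant potential from optimal design (Wynn, 1970), and grouping components at a gap between scales, which is common in mixture learning.

## 2 Problem Formulation and Main Results

### 2.1 Exponential Families with Hidden Variables

Fix a degree $d\ge2$. A *factor set* $\mathcal F$ is a set of multi-indices $\alpha\in\mathbb N^n$ with $1\le|\alpha|\le d$. Write $\operatorname{supp}\alpha=\{i:\alpha_i>0\}$ and $\mathcal F_i=\{\alpha\in\mathcal F:\alpha_i>0\}$. For $S\subseteq[n]$, let $\mathcal F_S=\bigcup_{i\in S}\mathcal F_i$.

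To generate a sample, a hidden state $H$ is drawn from an unknown law on a finite set. Given $H=h$, the observation $x\in\mathbb R^n$ has density
$$p_h(x)=\frac{\exp(P_h(x))}{Z_h},\qquad P_h(x)=\sum_{\alpha\in\mathcal F}\theta^h_\alpha x^\alpha .$$
A polynomial base measure is counted as part of $P_h$. The learner sees independent copies of $x$ only. We assume $\sum_{\alpha\in\mathcal F_i}|\theta^h_\alpha|\le B$ for all $i$ and $h$, together with two conditions.

**Condition 1.** For every $i$, the mechanism $(\theta^h_\alpha)_{\alpha\in\mathcal F_i}$ takes at most $k$ values as $h$ varies.

**Condition 2.** For every $i$, $\mathbb E|x_i|^L\le R^L$. Here $L$ is a constant supplied by the theorems below.

Condition 1 says that the local score $\partial_iP_h$ is one of $k$ unknown polynomials. It holds in the following models.

- **Boltzmann machines and hidden Markov random fields.** The joint energy is $\Phi(z)+P_0(x)+\sum_aP_a(x,z_a)$, where each $z_a$ takes $q$ values and each $x_i$ appears in at most $t$ of the terms $P_a$. Then $k=q^t$. The function $\Phi$ is arbitrary, $P_0$ may be dense, and a hidden unit may touch any number of observed variables.
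- **Random defects.** A pairwise model lives on a graph of degree $t$, and each sample has its own random set of broken bonds. Then $k=2^t$.
- **Unrecorded interventions.** In each sample, an unknown subset of the variables switches to a second one-variable potential. Then $k=2$.

Condition 2 concerns only the observed law. The tail condition of Smedira et al. (2026) implies it with $R=O_L(C_t)$, in their notation. For the base measure of Pabbaraju et al. (2023), it holds with no dependence on $n$, as shown in Appendix B.

**Fact 1.** Suppose $d$ is even and every $P_h$ equals $-\sum_ix_i^d$ plus a polynomial of degree less than $d$. Then Condition 2 holds with $R=B+L$ for every even $L\ge d$.

### 2.2 The Structure of a Random Energy

We follow Vuffray et al. (2020) and Smedira et al. (2026) in distinguishing the structure of a family from that of a model. A factor is *maximal* if its support is not strictly contained in the support of another element of $\mathcal F$. Let $\mathcal M$ be the set of maximal factors.

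The *maximal cliques* of the model $h$ are the inclusion-maximal sets among $\{\operatorname{supp}\alpha:\theta^h_\alpha\ne0\}$. Let $\mathcal S_S(h)$ be the collection of those that meet $S$. It determines all edges at $S$ in the Markov graph of $p_h$.

Since $H$ is random, so are the parameters and the structure, and our aim is to learn their laws. For vectors, $\|\cdot\|$ is the maximum norm. We write $W_1$ for the Wasserstein distance with respect to this norm.

### 2.3 Higher-Order Score Matching

**Conventions.** We take $n,B,R\ge2$ and put $\Gamma=BR$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on $k$, $d$ and the fixed integers $r,s,m$ appearing in a statement. For a polynomial $f$, the norm $\|f\|_1$ is the sum of the absolute values of its coefficients. It is submultiplicative. All polynomials whose expectations we take have degree bounded by a constant, and $L$ is chosen last so as to exceed these degrees.

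Fix $S\subseteq[n]$ with $|S|\le s$ and write $x=(x_S,y)$. Let $I=\{\beta\in\mathbb N^S:1\le|\beta|\le d\}$, and for $\xi\in\mathbb R^I$ set $Q_\xi(x_S)=\sum_{\beta\in I}\xi_\beta x_S^\beta$. Then
$$P_h(x)=P_h(0,y)+Q_{\xi^h(y)}(x_S),\qquad \xi^h_\beta(y)=\sum_{\gamma:\ \operatorname{supp}\gamma\cap S=\emptyset}\theta^h_{\beta+\gamma}\,y^\gamma, \tag{1}$$
where parameters outside $\mathcal F$ are zero. Each $\xi^h_\beta$ has degree less than $d$ and norm at most $B$.

By Condition 1, the vector of polynomials $\xi^h$ takes at most $K=k^s$ values. List them as $\xi^1,\dots,\xi^K$, repeating one with probability zero if necessary. Let $J$ be the index selected by $H$, and define the *hidden local parameter*
$$\Xi=\xi^J(y).$$
It determines the hidden score, since $\partial_iP_H(x)=\partial_iQ_\Xi(x_S)$ for $i\in S$. The joint density of $(J,x)$ has the form
$$\pi_j(x)=w_j(y)\exp\big(Q_{\xi^j(y)}(x_S)\big). \tag{2}$$
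We will know nothing about the nonnegative functions $w_j$. By Hölder's inequality, any polynomials $f_1,\dots,f_K$ of degree at most $L$ satisfy
$$\mathbb E|f_J(x)|\le\sum_j\|f_j\|_1R^{\deg f_j}. \tag{3}$$

An *operator* is a finite sum
$$D=\sum_{\beta,\gamma\in\mathbb N^S}a_{\beta\gamma}(y)\,x_S^\gamma\,\partial^\beta$$
with polynomial coefficients $a_{\beta\gamma}$. Its *order* is the largest $|\beta|$, its *degree* is the largest $|\beta|+|\gamma|+\deg a_{\beta\gamma}$, and its norm is $\|D\|_1=\sum\|a_{\beta\gamma}\|_1$. Its adjoint and its *residual* at $\xi$ are
$$D^*g=\sum_{\beta,\gamma}(-\partial)^\beta\big(a_{\beta\gamma}x_S^\gamma g\big),\qquad \sigma(D,\xi)=e^{-Q_\xi}De^{Q_\xi}.$$
The residual is a polynomial in $x$ and $\xi$. We write $\sigma_0(D,\xi)$ for its value at $x_S=0$.

By (2), $D\pi_j=\sigma(D,\xi^j(y))\pi_j$. Integration by parts therefore gives, for polynomial $g$,
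$$\mathbb E[D^*g]=\mathbb E\big[g\,\sigma(D,\Xi)\big]. \tag{4}$$
There are no boundary terms, because at each step the function and its partial derivative are both integrable by (3). For the same reason, (4) also holds when the $a_{\beta\gamma}$ are bounded measurable functions of $y$.

Our loss is
$$\mathcal L_\ell(D)=\max_{\gamma\in\mathbb N^n,\ |\gamma|\le\ell}\big|\mathbb E[D^*x^\gamma]\big| .$$
It is convex and piecewise linear in $D$, and it depends only on moments of the observed law.

Ordinary score matching is the first-order case. For $D=\partial_i-\partial_iP_\theta$, the quantity $-\mathbb E[D^*\partial_ix^\alpha]$ is the derivative in $\theta_\alpha$ of the local score matching loss $\mathbb E[\partial_i^2P_\theta+\frac12(\partial_iP_\theta)^2]$.

### 2.4 Main Results

In the following theorems, $k,d,r$ are fixed, and $L,C$ are constants depending only on them. Conditions 1 and 2 are assumed, and $\epsilon,\delta,\kappa\in(0,1/2)$. The algorithms are given $\mathcal F,B,R$ and these parameters. Each uses $(nM)^C$ arithmetic operations, where $M$ is its sample size. Each succeeds with probability at least $1-\delta$, simultaneously for all $S\subseteq[n]$ with $|S|\le r$.

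**Theorem 1 (Family Structure Learning).** *From $M=(BR/\epsilon)^C\log(n/\delta)$ samples, one can compute a distribution within $W_1$ distance $\epsilon$ of the law of $(\theta^H_\alpha)_{\alpha\in\mathcal M\cap\mathcal F_S}$.*

For a pairwise family, this gives the joint law of all couplings at $S$. The next result covers cliques that are maximal in the model but not in the family. In particular, $\mathcal F$ may contain every monomial of degree at most $d$.

**Theorem 2 (Model Structure Learning).** *Suppose that every maximal clique of every model $h$ is the support of a factor $\alpha$ with $|\theta^h_\alpha|\ge\kappa$. From $M=(BR/(\kappa\epsilon))^C\log(n/\delta)$ samples, one can compute a distribution within total variation distance $\epsilon$ of the law of $\mathcal S_S(H)$.*

For example, suppose every edge that ever occurs has probability at least $3\epsilon$. Thresholding then recovers the Markov graph of $x$ given $H$ exactly.

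**Theorem 3 (Total Recovery).** *From $M=(nBR/\epsilon)^C\log(1/\delta)$ samples, one can compute a distribution within $W_1$ distance $\epsilon$ of the law of $(\theta^H_\alpha)_{\alpha\in\mathcal F_S}$.*

Theorem 3 learns both the mechanisms and the $r$-wise dependence among them. A restriction to small sets is necessary, since the joint law of all $n$ mechanisms can be an arbitrary distribution on $k^n$ points. The proofs use the restriction only to bound the number of values of the target. For an ordinary mixture of $k$ models, all three theorems therefore also hold with $S=[n]$.

The factor $\log n$ is necessary even for a single Gaussian model (Wang et al., 2010). The exponent of $1/\epsilon$ in Theorems 1 and 3 must grow with $k$. Indeed, the case $n=1$, $d=2$ contains Gaussian location mixtures, which require order $\epsilon^{-(4k-2)}$ samples (Heinrich and Kahn, 2018; Wu and Yang, 2020). Our exponents are much larger than this, and we do not make them explicit.

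## 3 Curvature Analysis

By (4), a small loss means only that the residuals of the hidden components cancel on average against low-degree polynomials. This section shows that the residuals themselves must be small.

We use the following consequence of the real Nullstellensatz (Bochnak et al., 1998, Section 4.1).

**(RN)** If $f,g$ are real polynomials and $f$ vanishes at every real zero of $g$, then there are an integer $\nu\ge1$ and a polynomial $w$ such that $f^{2\nu}\le wg$ everywhere.

We apply (RN) only to fixed polynomials in boundedly many variables. The coordinates $y$ enter afterwards, by substituting polynomials of bounded norm. This is why the resulting bounds do not depend on $n$.

### 3.1 Eliminating Components

**Lemma 4.** *Let $\xi^1,\dots,\xi^K\in\mathbb R^I$, let $i_1,\dots,i_K\in S$, and let $m\ge0$. Put $N_l=(m+1)d^{l-1}$ and*
$$\Omega=(\partial_{i_K}-\partial_{i_K}Q_{\xi^K})^{N_K}\cdots(\partial_{i_1}-\partial_{i_1}Q_{\xi^1})^{N_1}.$$
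*Let $q$ be a polynomial in $x_S$ of degree at most $m$.*

*(a) $\Omega(qe^{Q_{\xi^l}})=0$ for every $l$.*

*(b) Suppose $q\ne0$ and $\partial_{i_l}(Q_\xi-Q_{\xi^l})$ is a nonzero polynomial for every $l$. Then at each point of $\mathbb R^S$, some $\partial^\beta\Omega(qe^{Q_\xi})$ with $|\beta|<N_{K+1}$ is nonzero.*

*(c) Consider at most $K$ functions $q_je^{Q_{\xi^j}}$, with distinct $\xi^j$ and nonzero $q_j$ of degree at most $m$. At each point, their vectors of derivatives of order at most $2N_{K+1}$ are linearly independent.*

**Proof.** The factor $\partial_{i_l}-\partial_{i_l}Q_{\xi^l}$ acts on the polynomial multiplying $e^{Q_\xi}$ by
$$q\mapsto\partial_{i_l}q+uq,\qquad u=\partial_{i_l}(Q_\xi-Q_{\xi^l}).$$
This raises the degree by at most $d-1$. By induction, the multiplier has degree less than $N_l$ just before the $l$th block of $\Omega$ is applied. If $\xi=\xi^l$, that block acts as $\partial_{i_l}^{N_l}$ and annihilates the multiplier. This proves (a).

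If $u\neq0$ and $q\ne0$, then $uq$ has larger degree than $\partial_{i_l}q$, so their sum is nonzero. In case (b), we thus have $\Omega(qe^{Q_\xi})=\tilde qe^{Q_\xi}$ with $\tilde q\ne0$ of degree less than $N_{K+1}$. At a given point, choose $\beta$ of least order with $\partial^\beta\tilde q\ne0$. At that point $\partial^\beta(\tilde qe^{Q_\xi})=(\partial^\beta\tilde q)e^{Q_\xi}\ne0$, proving (b).

For (c), fix one of the functions. The polynomials $Q_{\xi^j}$ are distinct and have no constant term, so each difference has a nonzero partial derivative. Parts (a) and (b), applied to the list of the other functions, give an operator of order at most $2N_{K+1}$ that annihilates the others but not the chosen function at the given point. Hence the chosen function has coefficient zero in any linear relation among the derivative vectors. ∎

**Lemma 5.** *There is a finite family $\mathcal O$ of operators in $x_S$, with coefficients polynomial in $x_S,\xi^1,\dots,\xi^K$, such that $\sigma(O,\xi^j)=0$ identically for all $O\in\mathcal O$ and all $j$. The family depends only on $|S|,d,K$.*

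*Moreover, let $\rho\ge2$ and $0<\Delta\le1$. Suppose $\xi,\xi^1,\dots,\xi^K\in[-\rho,\rho]^I$ and $\|\xi-\xi^j\|\ge\Delta$ for all $j$. Then:*

*(a) $|\sigma_0(O,\xi)|\ge(\Delta/\rho)^C$ for some $O\in\mathcal O$.*

*(b) One can compute an operator $\Pi$ in $x_S$, of degree at most $C$ and norm at most $(\rho/\Delta)^C$, such that $\sigma(\Pi,\xi)=1$ and $\sigma(\Pi,\xi^j)=0$ for all $j$.*

**Proof.** Take $m=0$ in Lemma 4. Let $\mathcal O$ consist of the operators $\partial^\beta\Omega$, for all $|\beta|<d^K$ and all choices of $i_1,\dots,i_K$. They annihilate every $e^{Q_{\xi^j}}$.

By Lemma 4(b), the polynomial $g=\sum_O\sigma_0(O,\xi)^2$ vanishes only if $\xi$ equals some $\xi^j$. Apply (RN) with $f=\prod_j\|\xi-\xi^j\|_2^2$. Under our hypotheses $f\ge\Delta^{2K}$ and $|w|\le\rho^C$, which proves (a).

For (b), take the operator $O$ from (a). Taylor's formula gives, for any polynomial $q$ of degree at most $m'$,
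$$q(0)=\sum_{|\gamma|\le m'}\frac{(-x_S)^\gamma}{\gamma!}\,\partial^\gamma q(x_S). \tag{5}$$
Let $m'$ bound the degree of $\sigma(O,\xi)$ in $x_S$, and set
$$\Pi=\frac1{\sigma_0(O,\xi)}\sum_{|\gamma|\le m'}\frac{(-x_S)^\gamma}{\gamma!}\,(\partial-\nabla Q_\xi)^\gamma\,O .$$
Since $(\partial-\nabla Q_\xi)^\gamma(qe^{Q_\xi})=(\partial^\gamma q)e^{Q_\xi}$, equation (5) gives $\sigma(\Pi,\xi)=1$. The factor $O$ annihilates the other exponentials. The norm bound follows from (a). ∎

### 3.2 The Curvature Bound

The operators $\Pi$ become large when two components approach each other. This cannot be excluded, because distinct polynomials $\xi^j(y)$ may coincide at some values of $y$. The next proof handles all such collisions by an induction on rank.

**Theorem 6 (Curvature).** *For every $m$ there are constants $\ell,C,c$ such that every operator $D$ of degree at most $m$ with $\|D\|_1\le1$ satisfies*
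$$\mathbb E\big[\sigma_0(D,\Xi)^2\big]\le\Gamma^C\,\mathcal L_\ell(D)^c .$$

**Proof.** We first treat $\zeta=(x_S,\xi^1,\dots,\xi^K,a)$ as a vector of free real variables. Here $a=(a_{\beta\gamma})_{|\beta|+|\gamma|\le m}$ lists the coefficients of $D$.

Let $q_j=\sigma(D,\xi^j)$, a polynomial in $x_S$ of degree at most $md$. Let $b_j$ be the sum of the squares of its coefficients. Define a matrix $V$ with $K$ rows by
$$V_{j\beta}=e^{-Q_{\xi^j}}\partial^\beta\big(q_je^{Q_{\xi^j}}\big)=\sigma(\partial^\beta D,\xi^j),\qquad|\beta|\le2(md+1)d^K.$$
The entries of $b$ and $V$ are fixed polynomials in $\zeta$.

*Step 1: $b$ lies in the column space of $V$ for every $\zeta$.* If $b_j=0$, then row $j$ is zero. Indices with the same $\xi^j$ have the same row and the same $b_j$. After discarding the indices with $b_j=0$ and keeping one index for each remaining value of $\xi^j$, the rows are linearly independent by Lemma 4(c). Hence $Vf=b$ has a solution.

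*Step 2: polynomial solutions at each rank.* Let $G=VV^\top$. Let $e_t$ be the $t$th elementary symmetric function of its eigenvalues, with $e_0=1$ and $e_{K+1}=0$. Each $e_t$ is a nonnegative polynomial in $\zeta$, and $e_{t+1}=0$ exactly when $\operatorname{rank}G\le t$. For $0\le t\le K$, define the polynomial vectors
$$f_t=V^\top\sum_{i=1}^t(-1)^{i-1}e_{t-i}G^{i-1}b,\qquad u_t=e_tb-Vf_t=\sum_{i=0}^te_{t-i}(-G)^ib .$$

We claim that the coordinate $u_{t,j}$ vanishes wherever $e_{t+1}b_j$ does. If $b_j=0$, then row $j$ of $V$ is zero, so $u_{t,j}=0$. If $e_{t+1}=0$, then the $t$ largest eigenvalues $\lambda_1,\dots,\lambda_t$ of $G$ include all the nonzero ones, and
$$u_t=\prod_{i=1}^t(\lambda_i\,\mathrm{Id}-G)\,b .$$
By Step 1, $b$ is a sum of eigenvectors with nonzero eigenvalues, so $u_t=0$. This proves the claim.

By (RN), there are fixed polynomials $w_{t,j}$ with
$$u_{t,j}^{2\nu}\le w_{t,j}\,e_{t+1}b_j . \tag{6}$$
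Multiplying by even powers of $u_{t,j}$, we may use the same $\nu$ for all $t$ and $j$.

*Step 3: substitution.* Now substitute $\xi^j=\xi^j(y)$ and $a=a(y)$. Each of the fixed polynomials above becomes a polynomial in $x$ of degree at most $C$ and norm at most $\Gamma^C$. The vector $f_t$ does not depend on $J$, so (4) gives
$$\mathbb E[(Vf_t)_J]=\sum_\beta\mathbb E\big[f_{t,\beta}\,\sigma(\partial^\beta D,\Xi)\big]=\mathbb E\Big[D^*\sum_\beta(-\partial)^\beta f_{t,\beta}\Big].$$
Choose $\ell$ to bound the degrees of all the $f_{t,\beta}$. The right side then has absolute value at most $\Gamma^C\mathcal L_\ell(D)$.

Put $F_t=\mathbb E[e_tb_J]\ge0$. By (6), Jensen's inequality, Cauchy–Schwarz and (3),
$$\mathbb E|u_{t,J}|\le\big(\mathbb E|w_{t,J}|\cdot F_{t+1}\big)^{1/(2\nu)}\le\Gamma^CF_{t+1}^{1/(2\nu)} .$$
Since $e_tb=Vf_t+u_t$, we obtain
$$F_t\le\Gamma^C\big(\mathcal L_\ell(D)+F_{t+1}^{1/(2\nu)}\big),\qquad F_{K+1}=0 .$$
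If $\mathcal L_\ell(D)\le1$, downward induction gives $F_0\le\Gamma^C\mathcal L_\ell(D)^c$ with $c=(2\nu)^{-K}$. Otherwise the same bound follows from $F_0\le\Gamma^C$. Finally, $F_0=\mathbb E[b_J]\ge\mathbb E[\sigma_0(D,\Xi)^2]$. ∎

## 4 Recovery of Hidden Scores

This section turns the curvature bound into an estimator for statistics of $\Xi$.

All expectations are estimated by the median of means. For any $N'$ statistics with second moments at most $v\ge1$, it estimates all their means to within $\tau\le1$ from $O(v\tau^{-2}\log(N'/\delta))$ samples, with probability at least $1-\delta$ (see Lugosi and Mendelson, 2019). We round the estimates within this tolerance, so all our linear programs have rational data of polynomial size.

### 4.1 A List of Candidate Scores

**Proposition 7.** *Fix an integer $a\ge1$. Let $\rho\ge\Gamma^{2d}$ and $\eta=\rho^{-a}$. For constants $L$ and $C_a$ that may also depend on $a$, Algorithm 1 uses $\rho^{C_a}\log(n/\delta)$ samples. It outputs a rule assigning to each $y$ a nonempty set $Z(y)\subset[-\rho,\rho]^I$ of at most $K$ points. With probability at least $1-\delta$, this rule satisfies*
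$$\Pr\big(\operatorname{dist}(\Xi,Z(y))>\eta\big)\le\eta$$
*for a fresh draw of $(H,x)$. Computing and evaluating the rule take time polynomial in $n$, $\rho$ and $\log(1/\delta)$.*

Theorem 6 shows that the equation $\sigma_0(D,\xi)=0$ nearly holds at $\xi=\Xi$ whenever $D$ has small loss. The task is to collect enough such equations to rule out all but $K$ candidates.

Let $m_0$ bound the orders of the operators in $\mathcal O$, and let $N$ be the number of $\beta\in\mathbb N^S$ with $|\beta|\le m_0$. For $D$ of order at most $m_0$, define vectors in $\mathbb R^N$ by
$$a_D(y)=(a_{\beta0}(y))_\beta,\qquad v(\xi)=\big(\partial^\beta e^{Q_\xi}(0)\big)_\beta .$$
Then $\sigma_0(D,\xi)=\langle a_D(y),v(\xi)\rangle$.

A *system* is a tuple $(D^\beta)_{|\beta|\le m_0}$ of operators of order at most $m_0$, degree at most $m_1$ and norm at most one. Its matrix $\Sigma(y)$ is the $N\times N$ matrix with columns $a_{D^\beta}(y)$.

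The constant $m_1$ is chosen to accommodate one particular system, used only in the analysis. Substitute the true polynomials $\xi^j(y)$ into the operators $O\in\mathcal O$, and set
$$D^\beta_\circ=\lambda\sum_{O\in\mathcal O}a_{O,\beta}(y)\,O,\qquad \Sigma_\circ=\lambda\sum_{O\in\mathcal O}a_Oa_O^\top . \tag{7}$$
These operators have bounded degree, and they have norm at most one for a suitable $\lambda=\Gamma^{-C}$. Their residuals at $\Xi$ vanish, so their loss is zero by (4).

Take $\ell$ from Theorem 6 for $m=m_1$. The algorithm uses a threshold $\omega$, a number of rounds $T$, a tolerance $\tau\le\omega$ and a grid in $[-\rho,\rho]^I$. The proof fixes them in that order.

> **Algorithm 1: List-Valued Score Matching**
>
> 1. Estimate the moments of degree at most $\ell+m_1$, and let $\widehat{\mathcal L}$ be the resulting estimate of $\mathcal L_\ell$. Call a system *admissible* if $\widehat{\mathcal L}(D^\beta)\le\tau$ for all $\beta$.
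> 2. Set $G(y)=\mathrm{Id}$.
> 3. Repeat at most $T$ times:
>    - With fresh samples, estimate the linear functional $\Sigma\mapsto\mathbb E\operatorname{tr}(G^{-1}\Sigma)$.
>    - Maximize the estimate over admissible systems by linear programming.
>    - If the maximum is at most $2\omega$, leave the loop. Otherwise set $G\leftarrow G+\Sigma\Sigma^\top$ for a maximizer $\Sigma$.
> 4. Given $y$, *accept* a grid point $\xi$ if $v(\xi)^\top(G(y)-\mathrm{Id})v(\xi)\le1$. Let $Z(y)$ be a maximal set of accepted points at pairwise distances greater than $\eta/2$, chosen greedily. If it is empty or has more than $K$ points, replace it by $\{0\}$.

**Proof of Proposition 7.** The functional in Step 3 is determined by the means of the $n^C$ statistics $(G^{-1})_{\beta\beta'}(y)\,y^\gamma$ with $|\gamma|\le m_1$. Since $G\succeq\mathrm{Id}$, their second moments are at most $\Gamma^C$. The same holds for the monomials in Step 1.

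Systems have bounded $\ell_1$ norm. Hence, with $T\Gamma^C\tau^{-2}\log(nT/\delta)$ samples and probability $1-\delta$, all losses and objectives are estimated to within $\tau$, uniformly over systems. Assume this from now on. Then the system (7) is admissible, and every operator in an admissible system has true loss at most $2\tau$.

*The loop stops.* At an update, $\mathbb E\operatorname{tr}(G^{-1}\Sigma)\ge\omega$. Let $X=\operatorname{tr}(\Sigma^\top G^{-1}\Sigma)$. We have $|\operatorname{tr}(G^{-1}\Sigma)|\le\sqrt{NX}$ and $\mathbb EX\le\mathbb E\|\Sigma\|_F^2\le\Gamma^C$. The update increases $\mathbb E\log\det G$ by
$$\mathbb E\log\det(\mathrm{Id}+\Sigma^\top G^{-1}\Sigma)\ \ge\ \mathbb E\frac X{1+X}\ \ge\ \frac{(\mathbb E\sqrt X)^2}{\mathbb E(1+X)}\ \ge\ \omega^2\Gamma^{-C}.$$
After $t$ updates, $\mathbb E\operatorname{tr}G\le N+t\Gamma^C$, and so
$$\mathbb E\log\det G\le N\log(1+t\Gamma^C)\le N\sqrt{t\Gamma^C}.$$
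Thus $t\le\Gamma^C\omega^{-4}$. Take $T$ to be the next integer above this bound. The loop then ends through its test, and admissibility of (7) shows that the final $G$ satisfies
$$\lambda\sum_{O\in\mathcal O}\mathbb E\big[a_O^\top G^{-1}a_O\big]\le3\omega . \tag{8}$$

*Accepted points are close to true components.* For $pd\le L$, each $\xi^j_\beta(y)$ has $L^p$ norm at most $\Gamma^d\le\sqrt\rho$. Take $p$ large in terms of $a$. Markov's inequality shows that all $\xi^j(y)$ lie in $[-\rho,\rho]^I$, except with probability $\eta/4$.

By (8), except with a further probability $\eta/4$, we have $a_O^\top G^{-1}a_O\le12\omega/(\lambda\eta)$ for every $O$. Every accepted point $\xi$ then satisfies
$$\sigma_0(O,\xi)^2\le\big(a_O^\top G^{-1}a_O\big)\big(v(\xi)^\top Gv(\xi)\big)\le\rho^C\omega/\eta\qquad\text{for all }O\in\mathcal O.$$
Choose $\omega=\rho^{-C_a}$ small enough. Lemma 5(a) with $\Delta=\eta/4$ then forces $\xi$ to lie within $\eta/4$ of some $\xi^j(y)$.

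*A point close to $\Xi$ is accepted.* The quantity $v(\Xi)^\top(G-\mathrm{Id})v(\Xi)$ is the sum of $\sigma_0(D,\Xi)^2$ over the at most $TN$ selected operators. By Theorem 6, its mean is at most $TN\Gamma^C(2\tau)^c$. Choose $\tau=\rho^{-C_a}$ so that this is at most $\eta/16$. The quantity is then at most $1/4$, except with probability $\eta/4$.

Except with a further probability $\eta/4$, we also have $\operatorname{tr}G\le T\Gamma^C/\eta$. The map $v$ is $\rho^C$-Lipschitz on the box. For a fine enough grid of mesh $\rho^{-C_a}$, the grid point $z$ nearest to $\Xi$ therefore satisfies $\|z-\Xi\|\le\eta/2$ and
$$\big\|(G-\mathrm{Id})^{1/2}v(z)\big\|_2\le\tfrac12+\sqrt{\operatorname{tr}G}\,\|v(z)-v(\Xi)\|_2\le1 .$$
So $z$ is accepted.

Outside the four exceptional events, the greedy set is nonempty. It has at most $K$ points, since no two of them lie within $\eta/4$ of the same $\xi^j(y)$. By maximality, it contains a point within $\eta/2$ of $z$, and hence within $\eta$ of $\Xi$.

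Each linear program has $n^C$ variables and constraints, and the grid has $\rho^{C_a}$ points. This gives the running time. ∎

### 4.2 Averages of the Hidden Score

The list does not say which candidate generated a sample. When components overlap, this cannot be decided. We can nevertheless estimate averages by applying (4) to an operator that interpolates the desired function on the list.

**Theorem 8 (Hidden Score Estimation).** *Fix $s,m\ge1$. Let $|S|\le s$, let $\gamma\in\mathbb N^n$ with $|\gamma|\le m$, and let $f:\mathbb R^I\to\mathbb R$ be an efficiently computable function with*
$$|f(\xi)|\le(1+\|\xi\|)^m,\qquad|f(\xi)-f(\xi')|\le m(1+\|\xi\|+\|\xi'\|)^m\|\xi-\xi'\| .$$
*Then $\mathbb E[x^\gamma f(\Xi)]$ can be estimated to within $\epsilon$, with probability at least $1-\delta$, from $M=(\Gamma/\epsilon)^C\log(n/\delta)$ samples in time $(nM)^C$.*

**Proof.** Let $\rho\ge\Gamma^{2d}$, to be fixed below. Consider at most $K$ points $z^b\in[-\rho,\rho]^I$ at pairwise distances at least $\Delta$, where $\Delta\le1$. Lemma 5(b) gives operators $\Pi_b$ with $\sigma(\Pi_b,z^{b'})=\mathbf 1\{b=b'\}$. Here we repeat points to fill the list in that lemma, and take $\Pi_1=1$ if there is only one point.

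The operator $\sum_bf(z^b)\Pi_b$ has constant residual $f(z^b)$ at each $z^b$. For an integer constant $C_1$, it has degree at most $C_1$ and norm at most $(\rho/\Delta)^{C_1}$. Define scales
$$\Delta_0=1/\rho,\qquad\Delta_{i+1}=(\Delta_i/\rho)^{C_1+1},\qquad\Delta_*=\Delta_{K^2}.$$
Apply Proposition 7 with $\eta=\Delta_*^2$. This is $\rho^{-a}$ for a constant $a$.

For each $y$, the set $Z(y)$ has fewer than $K^2$ pairwise distances. Choose the least $i<K^2$ for which none of them lies in $[\Delta_{i+1},\Delta_i)$. Greedily select a maximal subset $\{z^b\}$ of $Z(y)$ at pairwise distances at least $\Delta_i$. By the choice of $i$, every point of $Z(y)$ is within $\Delta_{i+1}$ of a selected point.

Let $D_y=\sum_bf(z^b)\Pi_b$. Its coefficients are measurable in $y$, and
$$\|D_y\|_1\le\frac1{\rho\,\Delta_{i+1}}\le\frac1{\rho\,\Delta_*}. \tag{9}$$
We estimate the mean of the observable statistic $D_y^*x^\gamma$ on fresh samples. By (4), this mean is $\mathbb E[x^\gamma\sigma(D_y,\Xi)]$.

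To bound the bias, put $U=C(1+\|\Xi\|+\|x_S\|)^C$ with $C$ sufficiently large. If $\operatorname{dist}(\Xi,Z(y))\le\eta$, then $\Xi$ is within $2\Delta_{i+1}\le1$ of a selected point $z^b$. Since $\sigma(D_y,z^b)=f(z^b)$, equation (9) gives
$$|\sigma(D_y,\Xi)-f(\Xi)|\le2\Delta_{i+1}(\|D_y\|_1+1)U\le4U/\rho .$$
On the remaining event, which has probability at most $\Delta_*^2$, we use
$$|\sigma(D_y,\Xi)-f(\Xi)|\le(\|D_y\|_1+1)U\le2U/(\rho\Delta_*).$$
By Cauchy–Schwarz and (3), the bias is at most
$$\frac6\rho\big(\mathbb E[x^{2\gamma}U^2]\big)^{1/2}\le\frac{\Gamma^C}\rho .$$

Take $\rho=\Gamma^{C'}/\epsilon$ with $C'$ large enough that this is at most $\epsilon/2$. By (9), the statistic has second moment at most $\Gamma^C\Delta_*^{-2}\le(\Gamma/\epsilon)^C$. Its mean can therefore be estimated to within $\epsilon/2$ with the stated number of samples. ∎

By a union bound, polynomially many such estimates can be obtained from the same samples. This changes only the constant $C$.

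## 5 Recovery of Family Structure

The three main theorems now follow by estimating moments of their targets. We use the following lemma, proved in Appendix A. The accuracy it requires does not depend on the number of coordinates.

**Lemma 9.** *For every $K_0$ there is a constant $C$ with the following property. Let $t$ be a random vector in $[-B,B]^{\mathcal A}$ that takes at most $K_0$ values. Given all its moments of degree less than $2K_0$ to within $(\epsilon/B)^C$, one can compute a distribution within $W_1$ distance $\epsilon$ of its law in time $(|\mathcal A|B/\epsilon)^C$.*

From here on, $K_0=k^r$. Any function of the mechanisms of at most $r$ variables takes at most $K_0$ values.

**Proof of Theorem 1.** Let $\alpha^{(1)},\dots,\alpha^{(q)}$ be maximal factors, possibly repeated, with $q<2K_0$. Let $S'$ be the union of their supports, so $|S'|\le2K_0d$. Form the hidden local parameter $\Xi$ for $S'$.

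Consider (1) with $\beta=\alpha^{(l)}$. If $\gamma\ne0$, then $\beta+\gamma$ has support strictly larger than that of $\beta$, and so it is not in $\mathcal F$. Hence $\Xi_{\alpha^{(l)}}=\theta^H_{\alpha^{(l)}}$, and
$$\mathbb E\prod_{l=1}^q\theta^H_{\alpha^{(l)}}=\mathbb E\prod_{l=1}^q\Xi_{\alpha^{(l)}} .$$
There are at most $n^C$ such moments. Theorem 8 estimates all of them to within $(\epsilon/B)^C$ from $(\Gamma/\epsilon)^C\log(n/\delta)$ samples. Lemma 9 with $\mathcal A=\mathcal M\cap\mathcal F_S$ completes the proof. ∎

## 6 Recovery of Model Structure

A clique may be maximal for one hidden state and lie inside a larger clique for another. Pruning the factor set, as Smedira et al. do for a single model, would therefore miss it. Instead, we express the probability that given cliques are absent as a minimum of quantities we can estimate.

**Proof of Theorem 2.** For a nonempty set $e\subseteq[n]$ with $|e|\le d$, let $t_e(h)=1$ if no factor with $\theta^h_\alpha\ne0$ has support containing $e$. Otherwise let $t_e(h)=0$.

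The vector $t(H)$, restricted to the sets $e$ that meet $S$, depends only on the mechanisms at $S$. It determines $\mathcal S_S(H)$, whose members are the maximal sets $e$ meeting $S$ with $t_e(H)=0$. Its moments of degree less than $2K_0$ are the probabilities
$$p_{\mathcal C}=\Pr\big(t_e(H)=1\text{ for all }e\in\mathcal C\big),\qquad|\mathcal C|<2K_0 .$$

Fix $\mathcal C$. Consider sets $A$ of at most $k|\mathcal C|$ factors, each with support containing some member of $\mathcal C$. For each $A$, form $\Xi$ for the union of the supports in $A$, and put
$$\varphi_A=\mathbb E\Big(1-\kappa^{-1}\max_{\alpha\in A}|\Xi_\alpha|\Big)_+,\qquad\varphi_\emptyset=1 .$$
We claim that
$$p_{\mathcal C}=\min_A\varphi_A. \tag{10}$$

If $t_e(h)=1$ for all $e\in\mathcal C$, then (1) shows that $\xi^h_\alpha$ is the zero polynomial for every $\alpha\in A$. The integrand is then one. Thus $\varphi_A\ge p_{\mathcal C}$ for every $A$.

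For the reverse inequality, fix a vertex $i\in e$ for each $e\in\mathcal C$. The mechanism at $i$ determines $t_e$, the maximal cliques containing $e$, and their parameters. For each mechanism with $t_e=0$, choose a maximal clique containing $e$ and a factor $\alpha$ with that support and $|\theta_\alpha|\ge\kappa$. Let $A$ collect these factors, of which there are at most $k|\mathcal C|$.

Now suppose $t_e(h)=0$ for some $e\in\mathcal C$, and let $\alpha\in A$ be the factor chosen for $e$ and this mechanism. Its support is a maximal clique of $h$. By (1), $\xi^h_\alpha$ is the constant $\theta^h_\alpha$, so the integrand is zero. For this $A$ we have $\varphi_A=p_{\mathcal C}$, proving (10).

The function $\xi\mapsto(\kappa-\max_{\alpha\in A}|\xi_\alpha|)_+$ is bounded by one and is $1$-Lipschitz. Theorem 8 therefore estimates all $n^C$ numbers $\varphi_A$ to within $\epsilon^C$ from $(\Gamma/(\kappa\epsilon))^C\log(n/\delta)$ samples. By (10) and Lemma 9, we obtain the law of $t(H)$ to within $\epsilon/2$ in $W_1$.

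Round each coordinate of the estimated vector to $\{0,1\}$. Under an optimal coupling, the result differs from $t(H)$ only if the unrounded distance is at least $1/2$. This has probability at most $\epsilon$. Passing to the maximal sets proves the theorem. ∎

## 7 Total Recovery

A non-maximal parameter need not be a coordinate of any hidden local parameter of bounded dimension. It is, however, a sum of polynomially many local terms.

**Proof of Theorem 3.** Apply (5) in all $n$ variables to $\partial^\alpha P_h$. For every $x$,
$$\theta^h_\alpha=\sum_{|\gamma|\le d-|\alpha|}\frac{(-x)^\gamma}{\alpha!\,\gamma!}\,\partial^{\alpha+\gamma}P_h(x).$$
A product of $q<2K_0$ parameters is therefore a sum of at most $n^C$ terms of the form
$$x^{\gamma'}\prod_{l=1}^q\partial^{\beta^{(l)}}P_H(x),\qquad1\le|\beta^{(l)}|\le d,\quad|\gamma'|\le qd,$$
with coefficients of absolute value at most one.

For each term, let $S'$ be the union of the supports of the $\beta^{(l)}$, so $|S'|\le2K_0d$. Form $\Xi$ for $S'$. By (1), $\partial^{\beta^{(l)}}P_H(x)=\partial^{\beta^{(l)}}Q_\Xi(x_{S'})$. The term is thus a known polynomial in $(x,\Xi)$ of bounded degree and norm.

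Theorem 8 estimates the means of all these terms to within $(\epsilon/(nB))^C$ from $(n\Gamma/\epsilon)^C\log(1/\delta)$ samples. Summing gives every moment of $\theta^H$ of degree less than $2K_0$, to the accuracy required by Lemma 9. Apply that lemma with $\mathcal A=\mathcal F_S$. ∎

## 8 Conclusion

For polynomial exponential families, what limits learning is the number of mechanisms available to each variable. The total number of hidden variables and their joint law do not enter our bounds. When the number of mechanisms is bounded, the law of the local structure can be learned in polynomial time from logarithmically many samples, and the law of all local parameters from polynomially many.

Our exponents come from the real Nullstellensatz, and the algorithms are not intended for practical use as they stand. The main quantitative question is whether the exponents can be made polynomial in $k$ and $d$ for fixed $r$. It would also be useful to know which restrictions on the hidden law allow the same conclusions when each variable has a continuum of mechanisms.

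## Appendix A. Distribution Results

We use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $f$ vanishes wherever $g$ does, then $|f|\le C|g|^c$ for some $C,c>0$.

**Proof of Lemma 9.** Let $\mu$ be the law of $t$, and let $\eta=\epsilon/(4K_0+1)$.

*Small marginals.* Fix $A\subseteq\mathcal A$ with $|A|\le K_0^2+1$. Rescale to $[-1,1]^A$, which can only decrease the moment errors.

Two laws with at most $K_0$ atoms and the same moments of degree less than $2K_0$ are equal. Indeed, any point in the union of their supports can be isolated by a product of at most $2K_0-1$ affine functions.

Parametrize pairs of such laws by their atoms and weights. The parameter set is compact and semialgebraic. Both the largest moment difference and $W_1$ are continuous semialgebraic functions on it, the latter because it is the value of a finite transport problem. The Łojasiewicz inequality bounds $W_1$ by a constant times a positive power of the largest moment difference. The constants depend only on $K_0$.

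Search a grid of atoms and weights of mesh $(\epsilon/B)^C$ for the best fit to the given moments. After undoing the rescaling, this gives a law $\hat\mu_A$ with at most $K_0$ atoms and $W_1(\hat\mu_A,\mu_A)\le\eta$.

*Joining the marginals.* Call a nonempty set $A$ with $|A|\le K_0^2$ an *anchor* if, for every $\alpha\in\mathcal A$, there is a $1$-Lipschitz function $g_\alpha:\mathbb R^A\to\mathbb R$ with
$$\int|t_\alpha-g_\alpha(t_A)|\,d\hat\mu_{A\cup\{\alpha\}}\le2\eta . \tag{11}$$
This is a linear feasibility problem in the values of $g_\alpha$ at the atoms. A solution extends to $\mathbb R^A$ by $g_\alpha(z)=\min_{z'}\{g_\alpha(z')+\|z-z'\|\}$, where $z'$ ranges over those atoms.

An anchor exists. For each pair of atoms of $\mu$, put into $A$ a coordinate attaining their distance, or take any one coordinate if there is a single atom. On the support of $\mu$, each $t_\alpha$ is then a $1$-Lipschitz function of $t_A$. Extend this function to $\mathbb R^A$. The integrand in (11) is $2$-Lipschitz and has integral zero under $\mu$, so (11) holds.

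Find an anchor by enumeration. For it, (11) implies $\mathbb E|t_\alpha-g_\alpha(t_A)|\le4\eta$ for every $\alpha$. If $\mu$ has atoms $t^j$ with weights $w_j$, this gives
$$w_j\,|t^j_\alpha-g_\alpha(t^j_A)|\le4\eta\qquad\text{for all }j\text{ and }\alpha.$$
Taking the maximum over $\alpha$ and summing over $j$, we get $\mathbb E\|t-g(t_A)\|\le4K_0\eta$, where $g=(g_\alpha)_\alpha$.

The map $g$ is $1$-Lipschitz in the maximum norm. The image of $\hat\mu_A$ under $g$ is therefore within $(4K_0+1)\eta=\epsilon$ of $\mu$ in $W_1$. The enumerations take the stated time. ∎

## Appendix B. Proof of Fact 1

Fix $h$ and write $P_h=-\sum_ix_i^d+\tilde P$. All moments of $p_h$ are finite, because the leading term dominates $\tilde P$ at infinity. Let $\rho=\max_i(\mathbb E_{p_h}x_i^L)^{1/L}$, and let $i$ attain the maximum. We may assume $\rho\ge1$.

Integrating the derivative of $x_i^{L-d+1}p_h$ with respect to $x_i$ gives
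$$d\,\mathbb E_{p_h}x_i^L=(L-d+1)\,\mathbb E_{p_h}x_i^{L-d}+\mathbb E_{p_h}\big[x_i^{L-d+1}\partial_i\tilde P\big].$$
The polynomial $\partial_i\tilde P$ has degree at most $d-2$ and norm at most $dB$. By Hölder's inequality, $d\rho^L\le(L+dB)\rho^{L-1}$, so $\rho\le B+L$. Averaging over $h$ proves the claim. ∎
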